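# Robust Allocation of Operating Rooms: Separation for Independent Lognormal Durations without a Contraction Assumption

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Lognormal durations; Extensible bin packing; Monotone fixed-point iterations; Secular equation

## Abstract

In the robust allocation of operating rooms with independent lognormal durations, cuts are generated by maximizing a positively weighted sum of $n$ exponentials over an ellipsoid. Sagnol et al. proved that a fixed-point iteration solves this nonconvex subproblem if $r\sigma_j<\sqrt2$ for all $j$, where $r$ is the radius of the uncertainty set and $\sigma_j$ is the standard deviation of the $j$th log-duration. We remove this assumption. For all $r,\sigma_j>0$, the same iteration converges from every starting point, and every global maximizer is the limit of the run started at the origin or at one of the $n$ coordinate vectors. Some instances have exactly $n+1$ maximizers, for each $n\ge3$, and the run from the origin alone can miss the optimum by an unbounded factor. We also give a bisection method that reaches relative error $\nu$ with $O(n^2\log((2+r\|\boldsymbol\sigma\|_\infty)/\nu))$ arithmetic operations and evaluations of the exponential and Lambert functions. For rational data and a fixed number of rooms, the whole separation problem is then solved in time polynomial in the input length and $\log(1/\nu)$. No such bound holds for an arbitrary number of rooms, unless P = NP.

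## 1 Introduction

Surgical cases are assigned to operating rooms before their durations are known, and long cases cause costly overtime. Denton et al. [2] proposed to choose the assignment that minimizes the worst cost over a polytope of scenarios. Since surgical durations are close to lognormal, Sagnol et al. [11] replaced the polytope by a confidence region of the lognormal law, and solved the resulting problem by cutting planes. Their method needs a worst scenario for each assignment that it visits. A merely local optimum does not give a valid upper bound on the robust cost.

The main result of [11], Proposition 3.3 there, finds this scenario by fixed-point iterations. Its proof shows that the iteration is a contraction for Hilbert's projective metric when $r\sigma_j<\sqrt2$ for every job $j$. The hypothesis is a real restriction: at risk level $0.05$, it fails on a quarter of the hospital instances of [11]. The iterations still converged on these instances, but neither convergence nor optimality was proved for them.

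We show that the hypothesis can be dropped if the iteration is run from $n+1$ fixed starting points (Theorem 3.4). Contraction cannot prove this, because there may be several maximizers. We use instead that the iteration is order-preserving on each of $n$ regions of the sphere, where it finds extreme fixed points. The main step is to prove that every global maximizer is one of these extreme fixed points. The same analysis gives a polynomial-time algorithm for the subproblem (Theorem 4.1). As in [11], the durations are independent throughout.

To our knowledge, [11] gave the best previous guarantee for this iteration. The subproblem can also be written as a continuous knapsack problem with concave–convex returns. For functions of this shape, Das et al. [1] give a globally convergent method based on mixed-integer programming. Fravel et al. [4] give fast algorithms when the returns are identical and antisymmetric, which ours are not. Discretizing the budget leads to a dynamic program, but its cost grows polynomially with $1/\nu$ rather than with $\log(1/\nu)$. For a polyhedral uncertainty set, Goldberg et al. [5] prove that separation is NP-hard and give an approximation scheme.

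Several of our tools are classical. The iteration is a generalized power method, and its ascent property is known [7]. Monotone iteration towards least and greatest fixed points goes back to Tarski [12] and Topkis [13]. The observation that at most one variable lies in its convex range is standard for separable problems. The study of local optima through the derivatives of a secular function follows Martínez's work on the trust-region subproblem [10]. Our example with $n+1$ maximizers is modelled on the phase transition of the mean-field Potts model [3].

Section 2 states the problem, and Section 3 proves the main result. Section 4 presents the bisection method, and Section 5 treats the complete separation problem. Two technical proofs are placed in the appendices.

## 2 Problem Formulation

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, $\boldsymbol e_k$ is the $k$th coordinate vector, and $u^+=\max(u,0)$. Inequalities between vectors are componentwise.

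Fix an assignment of $n$ jobs to $p$ machines (rooms). Let $x_{jm}=1$ if job $j$ is on machine $m$, and $z_m=1$ if machine $m$ is open; otherwise these variables are $0$. Given nonnegative opening costs $c^f_m$, overtime costs $c^o_m$ and capacities $T_m$, the cost of the durations $\boldsymbol d$ is

$$F(\boldsymbol d)=\sum_m c^f_mz_m+\sum_m c^o_m\Big(\sum_j x_{jm}d_j-T_m\Big)^+ .$$

The *separation problem* is to maximize $F$ over

$$\mathcal D_r=\{\boldsymbol d:\ d_j=e^{\mu_j+r\sigma_jw_j}\ \text{for all } j,\ \ \|\boldsymbol w\|\le1\}.$$

Put $\tilde F=F+\sum_mc^o_mT_m$. As in [11], we enumerate the sets of machines that are in overtime:

$$\tilde F(\boldsymbol d)=\max_{\boldsymbol\epsilon\in\{0,1\}^p}\Big(C_{\boldsymbol\epsilon}+\sum_jv_jd_j\Big),\tag{1}$$

where $v_j=\sum_m\epsilon_mc^o_mx_{jm}$ and $C_{\boldsymbol\epsilon}=\sum_m\big(c^f_mz_m+(1-\epsilon_m)c^o_mT_m\big)\ge0$.

For a fixed $\boldsymbol\epsilon$, discard the jobs with $v_j=0$, and set $a_j=v_je^{\mu_j}$ and $s_j=r\sigma_j$. We obtain the subproblem

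$$G^*=\max_{\|\boldsymbol w\|\le1}G(\boldsymbol w),\qquad G(\boldsymbol w)=\sum_{j=1}^na_je^{s_jw_j},\qquad a_j,s_j>0.\tag{2}$$

This is Problem (10) of [11], up to an additive constant. The iteration studied there is

$$\boldsymbol w\leftarrow g(\boldsymbol w):=\nabla G(\boldsymbol w)/\|\nabla G(\boldsymbol w)\|.$$

The case $n=1$ is trivial, so we assume $n\ge2$ in (2). A *maximizer* always means a global maximizer of (2).

## 3 Solving the separation subproblem

### 3.1 Optimality conditions

We use the coordinates $t_j=s_jw_j$ and the constants

$$b_j=s_j^{-2},\qquad \gamma_j=a_js_j^2 .$$

Then $G=\sum_jb_j\gamma_je^{t_j}$. A point is fixed by $g$ if and only if, for some $\lambda>0$,

$$t_je^{-t_j}=\gamma_j/\lambda\quad\text{for all }j,\qquad \sum_jb_jt_j^2=1.\tag{3}$$

Every maximizer is a fixed point, because $G$ is convex and $g(\boldsymbol w)$ is the unique maximizer over the ball of its linearization at $\boldsymbol w$.

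The function $te^{-t}$ increases on $[0,1]$ and decreases afterwards. For a given $\lambda$, each $t_j$ therefore has up to two possible values. The first lemma restricts this choice.

**Lemma 3.1.** *Let $\boldsymbol t^*$ be the coordinates of a maximizer, and let $k$ be an index for which $t^*_k$ is largest.*

*(a) If $t_k^*\le1$, then $\gamma_k=\max_j\gamma_j$.*

*(b) If $t_k^*>1$, then $t^*_j<1$ for all $j\ne k$, and $\sum_j b_j(t^*_j)^2/(t^*_j-1)\ge0$.*

*(c) If $t_k^*>1$, then every $j$ with $\gamma_j\ge\gamma_k$ satisfies $s_j\le s_k$.*

*Proof.* We omit the stars. Part (a) follows from (3), since $te^{-t}$ increases on $[0,1]$.

(b) Let $E(u)=e^{\sqrt u}$, so that

$$E'(t^2)=\frac{e^t}{2t},\qquad E''(t^2)=\frac{e^t(t-1)}{4t^3}.$$

In the variables $u_j=b_jt_j^2>0$, we maximize $\sum_jb_j\gamma_jE(u_j/b_j)$ subject to $\sum_ju_j=1$. By (3), the second derivative of the $j$th term is $\lambda(t_j-1)/(4u_j)$. Hence

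$$\sum_j\frac{t_j-1}{u_j}\,h_j^2\le0\qquad\text{whenever }\sum_jh_j=0 .$$

The choice $\boldsymbol h=\boldsymbol e_k-\boldsymbol e_j$ gives $t_j<1$. Next take $h_j=u_j/(1-t_j)$ for $j\ne k$, and $h_k=-H$ with $H=\sum_{j\ne k}h_j>0$. We get $(t_k-1)H^2/u_k\le H$. Thus $H\le u_k/(t_k-1)$, which is the required inequality.

(c) Suppose that $\gamma_j\ge\gamma_k$ and $s_j>s_k$, so $b_j<b_k$. Put $\alpha=t_j^2<1$ and $\beta=t_k^2>1$. By (3), $\gamma_jE'(\alpha)=\gamma_kE'(\beta)$, and so $E'(\alpha)\le E'(\beta)$. Since $E'$ decreases on $(0,1]$ and increases on $[1,\infty)$, we have $E'\le E'(\beta)$ on $[\alpha,\beta]$ and $E'>E'(\beta)$ on $(\beta,\infty)$.

Let $\beta'=\alpha+(b_k/b_j)(\beta-\alpha)>\beta$. Replacing $(t_j^2,t_k^2)=(\alpha,\beta)$ by $(\beta',\alpha)$ preserves the constraint, and changes $G$ by

$$b_k(\beta-\alpha)\left[\gamma_j\frac{E(\beta')-E(\alpha)}{\beta'-\alpha}-\gamma_k\frac{E(\beta)-E(\alpha)}{\beta-\alpha}\right].$$

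The mean of $E'$ over $[\alpha,\beta']$ exceeds its mean over $[\alpha,\beta]$. The change is therefore positive, a contradiction. □

### 3.2 A secular function

Let $\tau:[0,1/e]\to[0,1]$ be the inverse of $t\mapsto te^{-t}$. In terms of the Lambert function, $\tau(u)=-W_0(-u)$. We set $\tau(u)=1$ for $u>1/e$.

Fix an index $k$ and put $\rho_j=\gamma_j/\gamma_k$. For $\xi\ge0$, define

$$t_k(\xi)=\xi,\qquad t_j(\xi)=\tau(\rho_j\xi e^{-\xi})\quad(j\ne k),\qquad R(\xi)=\sum_jb_jt_j(\xi)^2 .$$

The function $R$ is continuous, and it is strictly increasing on $[0,1]$.

Call $\xi$ *regular* if $\xi>1$ and $t_j(\xi)<1$ for all $j\ne k$. The regular points form an open half-line. If $\gamma_k=\max_j\gamma_j$, this half-line is $(1,\infty)$. At regular points we define

$$R_1=\sum_jb_j\frac{t_j^2}{t_j-1},\qquad R_2=\sum_jb_j\psi(t_j),\qquad\text{where }\ \psi(t)=\frac{t^3(2t-3)}{(t-1)^3}.$$

The multiplier $\lambda=\gamma_ke^\xi/\xi$ increases with $\xi$ on this half-line, and $\gamma_je^{t_j}=\lambda t_j$ for all $j$. Hence $dt_j/d\log\lambda=t_j/(t_j-1)$, and

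$$\frac{dR}{d\log\lambda}=2R_1,\qquad\frac{d(\lambda^2R_1)}{d\log\lambda}=\lambda^2R_2 .\tag{4}$$

The next theorem controls the sign of $R_2$, whatever the number of terms. It is proved in Appendix A.

**Theorem 3.2.**

*(a) If some $j\ne k$ has $\gamma_j\ge\gamma_k$ and $s_j\le s_k$, then $R_2>0$ at every regular point.*

*(b) If $\gamma_k=\max_j\gamma_j$, $\xi>1$ and $R_2(\xi)\ge0$, then $R_2>0$ on $(\xi,\infty)$.*

We use it to locate the maximizers among the roots of $R=1$. Define

$$\mathcal O_k=\{\xi\text{ regular}:\ R>1,\ R_1>0,\ R_2>0\},$$

$$\mathcal I_k=\{\xi\in(0,1]:\ R<1\}\ \cup\ \{\xi\text{ regular}:\ R<1,\ R_1>0,\ R_2<0\},$$

where the functions are evaluated at $\xi$.

**Lemma 3.3.** *Let $\boldsymbol t^*$ and $k$ be as in Lemma 3.1, and put $\xi^*=t^*_k$. Then $\boldsymbol t^*=\boldsymbol t(\xi^*)$, and one of the following holds.*

*(O) The point $\xi^*$ is regular, $R_2(\xi^*)\ge0$, and $\mathcal O_k=(\xi^*,\infty)$.*

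*(I) We have $\gamma_k=\max_j\gamma_j$ and $\mathcal I_k=(0,\xi^*)$. If moreover $\xi^*>1$, then $R_2(\xi^*)<0$ and $\gamma_j<\gamma_k$ for all $j\ne k$.*

*Proof.* By (3) and Lemma 3.1, $\boldsymbol t^*=\boldsymbol t(\xi^*)$ and $R(\xi^*)=1$. If $\xi^*>1$, then $\xi^*$ is regular and $R_1(\xi^*)\ge0$. In that case, Lemma 3.1(c) shows that either the hypothesis of Theorem 3.2(a) holds, or $\gamma_j<\gamma_k$ for all $j\neq k$.

Suppose first that $\xi^*>1$ and $R_2(\xi^*)\ge0$. Let $\xi$ be any regular point with $R_1(\xi)\ge0$ and $R_2(\xi)\ge0$. By Theorem 3.2, $R_2>0$ on $(\xi,\infty)$. By (4), $R_1>0$ there, and $R$ is strictly increasing on $[\xi,\infty)$. Taking $\xi=\xi^*$ gives $(\xi^*,\infty)\subseteq\mathcal O_k$. Taking $\xi\in\mathcal O_k$ gives $R>1$ on $[\xi,\infty)$, so $\xi>\xi^*$. This proves (O).

Otherwise, $\xi^*\le1$ or $R_2(\xi^*)<0$. In the first case, $\gamma_k$ is maximal by Lemma 3.1(a). In the second, Theorem 3.2(a) cannot apply, so $\gamma_j<\gamma_k$ for all $j\ne k$.

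Let $\xi>1$ satisfy $R_1(\xi)\ge0$ and $R_2(\xi)<0$. By Theorem 3.2(b), $R_2<0$ on $(1,\xi]$. By (4), $R_1>0$ on $(1,\xi)$, and so $R$ is strictly increasing on $[0,\xi]$. This last conclusion also holds for every $\xi\le1$. Taking $\xi=\xi^*$ gives $(0,\xi^*)\subseteq\mathcal I_k$. Taking $\xi\in\mathcal I_k$ gives $R<1$ on $[0,\xi]$, so $\xi<\xi^*$. This proves (I). □

### 3.3 Convergence of the fixed-point iterations

We can now prove the main result.

**Theorem 3.4.** *Let $a_j,s_j>0$ be arbitrary.*

*(i) For every $\boldsymbol w_0\in\mathbb R^n$, the iterates $g^i(\boldsymbol w_0)$ converge to a fixed point of $g$.*

*(ii) Every global maximizer of (2) is the limit of these iterates for some $\boldsymbol w_0\in\{\boldsymbol 0,\boldsymbol e_1,\dots,\boldsymbol e_n\}$.*

*In particular, the best of these $n+1$ limits solves (2), and there are at most $n+1$ maximizers.*

*Proof.* (i) For a unit vector $\boldsymbol w$, convexity gives

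$$G(g(\boldsymbol w))-G(\boldsymbol w)\ge\nabla G(\boldsymbol w)^T(g(\boldsymbol w)-\boldsymbol w)=\tfrac12\|\nabla G(\boldsymbol w)\|\,\|g(\boldsymbol w)-\boldsymbol w\|^2 .$$

On the sphere, $G$ is bounded and $\|\nabla G\|$ is bounded away from zero. The steps therefore tend to zero. It follows that the accumulation points of the iterates form a connected set of fixed points. It suffices to show that there are at most countably many fixed points.

In (3) we must have $\lambda\ge\lambda_0:=e\max_j\gamma_j$, and each $\lambda$ gives at most $2^n$ points. For $\lambda>\lambda_0$, the two solutions of $te^{-t}=\gamma_j/\lambda$ are real-analytic in $\lambda$. They tend to $0$ and to $\infty$, respectively, as $\lambda\to\infty$. For each of the $2^n$ choices of solutions, $\sum_jb_jt_j^2$ is thus analytic on $(\lambda_0,\infty)$ and not identically $1$. Hence it equals $1$ for at most countably many $\lambda$.

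(ii) Let $\boldsymbol t^*$, $k$ and $\xi^*$ be as in Lemma 3.3. We describe a unit vector $\boldsymbol w\ge\boldsymbol0$ with $w_k>0$ by the ratios $\boldsymbol q=\boldsymbol t/t_k$. They determine $\boldsymbol w$, since

$$t_k=\pi(\boldsymbol q):=\Big(\sum_jb_jq_j^2\Big)^{-1/2}.$$

The $t$-coordinates of $g(\boldsymbol w)$ are proportional to $\gamma_je^{t_j}$. In terms of ratios, $g$ is therefore the map

$$\Gamma_j(\boldsymbol q)=\rho_j\exp\big(-(1-q_j)\,\pi(\boldsymbol q)\big).$$

Let $Q=\{\boldsymbol q\in[0,1]^n:q_k=1\}$. On $Q$, both $1-q_j$ and $\pi(\boldsymbol q)$ are nonnegative and nonincreasing in $\boldsymbol q$. Hence $\Gamma$ is order-preserving on $Q$. The ratio vector $\boldsymbol q^*$ of the maximizer is a fixed point of $\Gamma$ in $Q$.

*Case (O).* The start $\boldsymbol e_k$ has the ratio vector $\boldsymbol e_k$, which is the least element of $Q$. By induction, its iterates are nondecreasing and bounded by $\boldsymbol q^*$. They converge to a fixed point $\hat{\boldsymbol q}\le\boldsymbol q^*$, and $\hat\xi:=\pi(\hat{\boldsymbol q})\ge\xi^*$.

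Let $\hat{\boldsymbol t}=\hat\xi\hat{\boldsymbol q}$. For $j\ne k$, equation (3) shows that $\hat t_j$ solves $te^{-t}=\rho_j\hat\xi e^{-\hat\xi}$. The smallest solution is $t_j(\hat\xi)$, so

$$R(\hat\xi)\le\sum_jb_j\hat t_j^2=1.$$

Since $R>1$ on $(\xi^*,\infty)$, we get $\hat\xi=\xi^*$. As $\pi$ is strictly decreasing in each coordinate, $\hat{\boldsymbol q}=\boldsymbol q^*$.

*Case (I).* Now $\rho_j\le1$ for all $j$, so $\Gamma$ maps $Q$ into itself. The ratio vector of $g(\boldsymbol0)$ is $\boldsymbol\rho=\Gamma(\boldsymbol1)$, where the all-ones vector $\boldsymbol1$ is the greatest element of $Q$. The iterates from $\boldsymbol 0$ therefore decrease to a fixed point $\hat{\boldsymbol q}\ge\boldsymbol q^*$. Define $\hat\xi\le\xi^*$ and $\hat{\boldsymbol t}$ as above.

Suppose that $\hat t_j>1$ for some $j\ne k$. Then $1<\hat t_j\le\hat\xi\le\xi^*$, and (3) gives $\gamma_j\ge\gamma_k$. This contradicts (I). Hence $\hat{\boldsymbol t}=\boldsymbol t(\hat\xi)$ and $R(\hat\xi)=1$. Since $R<1$ on $(0,\xi^*)$, we again get $\hat\xi=\xi^*$ and $\hat{\boldsymbol q}=\boldsymbol q^*$. □

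### 3.4 Discussion on the starting points and the radius

Algorithm 2 of [11] uses only the start $\boldsymbol0$. The next proposition shows that this is not enough in general, and that the count $n+1$ in Theorem 3.4 is sharp.

**Proposition 3.5.**

*(a) For every $n\ge2$, every $k$ and every $M>0$, there is an instance on which all starts in $\{\boldsymbol0,\boldsymbol e_1,\dots,\boldsymbol e_n\}\setminus\{\boldsymbol e_k\}$ lead to values below $G^*/M$.*

*(b) For every $n\ge3$, there is an instance with exactly $n+1$ maximizers.*

*Proof.* (a) Take $a_j=s_j=1$ for $j\ne k$, and $s_k=S\ge20$, $a_k=e^{-S/2}$. Consider the points $\boldsymbol w\ge\boldsymbol0$ of the unit ball with $w_k\le1/4$. At such a point $\|\nabla G\|\ge1$, so $g_k(\boldsymbol w)\le Se^{-S/4}\le1/4$. This set is thus invariant under $g$, and it contains all the starts except $\boldsymbol e_k$. On it $G\le en$, whereas $G^*\ge e^{S/2}$. It remains to take $S$ large.

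(b) Take $a_j=1$ and $s_j=s$ for all $j$, and let $\bar{\boldsymbol w}=\boldsymbol1/\sqrt n$. By (3), any maximizer other than $\bar{\boldsymbol w}$ has a coordinate $w_j>1/s$. In particular, $\bar{\boldsymbol w}$ is optimal for $s\le1$.

For $s>\sqrt n$, it is not optimal, by Lemma 3.1(b). It is not optimal for $s=\sqrt n$ either. Indeed, set $t_j^2=1+\eta h_j$ with $\boldsymbol h=(n-1,-1,\dots,-1)$. Since $\sum_jh_j=0$, $E''(1)=0$, $E'''(1)>0$ and $\sum_jh_j^3>0$, this feasible perturbation increases $G$ for small $\eta>0$.

By continuity, there is a largest $s^*$ for which $\bar{\boldsymbol w}$ is optimal, and $s^*<\sqrt n$. Choose a maximizer for each $s>s^*$, and let $s\downarrow s^*$. An accumulation point is a maximizer for $s^*$ with a coordinate at least $1/s^*>1/\sqrt n$. It is not a constant vector, so it has at least $n$ distinct permutations. Together with $\bar{\boldsymbol w}$, this gives at least $n+1$ maximizers, and Theorem 3.4 allows no more. □

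The condition $r\sigma_j<\sqrt2$ also becomes more restrictive as $n$ grows. In [11], $r$ is chosen so that a random scenario is dominated by a point of $\mathcal D_r$ with a prescribed probability. For a standard normal vector $\boldsymbol X$, this probability is $\mathbb P[\|\boldsymbol X^+\|\le r]$. The closed formula in Lemma 3.4 of [11] overestimates it for $n\ge3$, because it also counts points near $(r,r,-1,\dots,-1)$. Since $\|\boldsymbol X^+\|^2/n\to1/2$ in probability, any fixed level in $(0,1)$ requires $r\sim\sqrt{n/2}$. The contraction condition then asks for $\sigma_j<(2+o(1))/\sqrt n$. Theorem 3.4 needs no such bound.

## 4 An alternative approach: bisection

Theorem 3.4 gives no convergence rate. However, Lemma 3.3 identifies $\xi^*$ as the endpoint of an interval for which membership is easy to test. This leads to the following method.

**Algorithm 1** (LOGNORMAL_BISECTION)

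*Input:* $\boldsymbol a,\boldsymbol s>\boldsymbol0$ and $\nu\in(0,1)$.

1. Set $\delta=\lceil10/\nu\rceil^{-2}$.
2. For each $k$, run two binary searches on the grid $\delta\mathbb Z$. Each starts from the interval $[0,\lceil s_k\rceil+1]$ and stops when the interval has length $\delta$.
   - In the first, a midpoint becomes the upper end if it is accepted as a member of $\mathcal O_k$, and the lower end otherwise. The result is the final upper end.
   - In the second, a midpoint becomes the lower end if it is accepted as a member of $\mathcal I_k$, and the upper end otherwise. The result is the final lower end.
3. For each result $\xi$, form a candidate $\tilde{\boldsymbol t}$ with $\tilde t_k=(\xi-2\delta)^+$ and $(t_j(\xi)-\delta)^+\le\tilde t_j\le t_j(\xi)$ for $j\ne k$.
4. Among the candidates with $\sum_jb_j\tilde t_j^2\le1$, take the one with the largest $G$. Return $w_j=\tilde t_j/s_j$.

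**Theorem 4.1.** *For all $\boldsymbol a,\boldsymbol s>\boldsymbol0$, Algorithm 1 returns $\boldsymbol w$ with $\|\boldsymbol w\|\le1$ and $G(\boldsymbol w)\ge(1-\nu)G^*$. It uses*

$$O\big(n^2\log((2+\|\boldsymbol s\|_\infty)/\nu)\big)$$

*arithmetic operations, comparisons and evaluations of $\exp$ and $\tau$. For rational $\boldsymbol a$ and $\boldsymbol s$, it can be implemented on a Turing machine in time polynomial in their encoding length and $\log(1/\nu)$.*

*Proof.* There are $2n$ searches, and each test costs $O(n)$ operations. This gives the operation count.

Fix a maximizer, with $k$ and $\xi^*\le s_k$ as in Lemma 3.3. Consider the search for $\mathcal O_k$ in case (O), and the search for $\mathcal I_k$ in case (I). We only use the following property of its membership test:

> (T) The test accepts no point outside the set. It accepts every grid point of the set that is at distance at least $\delta$ from $\xi^*$.

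Under (T), the result satisfies $\xi^*<\xi<\xi^*+2\delta$ in case (O), and $\xi^*-2\delta<\xi<\xi^*$ in case (I). The corresponding candidate is feasible. Indeed, $\tilde{\boldsymbol t}\le\boldsymbol t^*$ in case (O), while $\tilde{\boldsymbol t}\le\boldsymbol t(\xi)$ and $R(\xi)<1$ in case (I).

For $0\le t\le t'\le1$, we have

$$t'e^{-t'}-te^{-t}=\int_t^{t'}(1-u)e^{-u}\,du\ge\frac{(t'-t)^2}{2e}.$$

Hence

$$|\tau(u)-\tau(u')|\le\sqrt{2e|u-u'|}.\tag{5}$$

Between $\xi$ and $\xi^*$, the function $\zeta\mapsto\rho_j\zeta e^{-\zeta}$ is $1$-Lipschitz for $j\ne k$. In case (I), this holds because $\rho_j\le1$. In case (O), the absolute value of its derivative is at most the function itself, which is below $1/e$.

By (5), $|t_j(\xi)-t_j^*|\le4\sqrt\delta$. Thus $\tilde t_j\ge t^*_j-5\sqrt\delta$ for all $j$, including $k$, and the candidate has value at least $e^{-\nu/2}G^*$. Even if step 4 compares the values of $\log G$ with errors up to $\nu/4$, the output has value at least $e^{-\nu}G^*\ge(1-\nu)G^*$.

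Appendix B shows that (T) and the remaining steps can be carried out in polynomial time with finite precision. □

## 5 Extension: the complete separation problem

Call $\boldsymbol d\in\mathcal D_r$ *$\nu$-optimal* if $\tilde F(\boldsymbol d)\ge(1-\nu)\max_{\mathcal D_r}\tilde F$. A scenario is represented by its vector $\boldsymbol w$. We take as input the assignment and rational values of the costs, the capacities, $r$, the $\sigma_j$ and the medians $e^{\mu_j}$.

**Corollary 5.1.** *For all $r,\sigma_j>0$, a $\nu$-optimal scenario can be computed in time $2^p$ times a polynomial in the input length and $\log(1/\nu)$.*

*Proof.* Apply Theorem 4.1 with accuracy $\nu/2$ to each $\boldsymbol\epsilon$ in (1). Since $C_{\boldsymbol\epsilon}\ge0$, one of the resulting scenarios is $(\nu/2)$-optimal. Select the best one by computing the logarithm of $\tilde F$, a sum of nonnegative terms, to within $\nu/4$. □

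The factor $2^p$ cannot be replaced by a polynomial, even under the assumption of [11]. The reduction adapts to lognormal durations the one that Goldberg et al. [5] use for a polyhedral set.

**Proposition 5.2.** *Unless P = NP, no algorithm finds a $\nu$-optimal scenario in time polynomial in the input length and $\log(1/\nu)$ when $p$ is part of the input. This holds even with one job per machine, $r=1$ and all $\sigma_j=1/2$.*

*Proof.* We reduce from SUBSET SUM, which is NP-complete [8]. Given positive integers $\alpha_1,\dots,\alpha_p\le B$, the question is whether some subset sums to $B$. Put $\omega_m=\sqrt{\alpha_m/B}$, assign job $m$ to machine $m$, and set

$$c^f_m=0,\qquad c^o_m=1,\qquad e^{\mu_m}=4\omega_me^{-\omega_m/2},\qquad T_m=4\omega_m-\omega_m^2 .$$

Then $F=\sum_mh_m(w_m)^+$, where $h_m(w)=4\omega_me^{(w-\omega_m)/2}-T_m$.

We have $h_m(\omega_m)=\omega_m^2$ and $h_m'(\omega_m)=2\omega_m$. For $w\le1$, we also have $h_m''(w)\le\omega_me^{(1-\omega_m)/2}\le1$. Hence $h_m(w)\le w^2-\frac12(w-\omega_m)^2$ for $w\le1$. For $\|\boldsymbol w\|\le1$, it follows that

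$$F\le\|\boldsymbol w\|^2-\tfrac12\|\boldsymbol w-\boldsymbol y\|^2,$$

where $\boldsymbol y$ is a point of $\prod_m\{0,\omega_m\}$ nearest to $\boldsymbol w$.

If a subset sums to $B$, setting $w_m=\omega_m$ on it and $w_m=0$ elsewhere gives $\max F=1$. If not, then $|\|\boldsymbol y\|^2-1|\ge1/B$, and so $|\|\boldsymbol y\|-1|\ge1/(3B)$. Consequently $\|\boldsymbol w\|\le1-1/(6B)$ or $\|\boldsymbol w-\boldsymbol y\|\ge1/(6B)$. In both cases $F\le1-1/(72B^2)$.

Let $\nu=1/(2000pB^2)$, and round the medians and capacities up to multiples of $\nu$. This changes $F$ by at most $3p\nu$, and leaves $\tilde F\le5p$. A $\nu$-optimal scenario then has $F\ge1-1/(250B^2)$ in the first case, and $F\le1-1/(100B^2)$ in the second. Evaluating $F$ to $O(\log B)$ bits decides the instance. □

## 6 Conclusion

The fixed-point iteration of [11] solves the lognormal separation subproblem for every radius and all variances, provided that it is run from $n+1$ prescribed points. A bisection method solves the same subproblem in polynomial time. For independent durations, the remaining computational difficulty of separation lies in choosing the rooms that are in overtime.

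We have not bounded the number of fixed-point iterations outside the contraction regime, and we have not compared the two methods numerically. Both arguments use the separable form of (2), so they do not cover correlated durations.

## Appendix A Proof of Theorem 3.2

Let $\theta(t)=t-1-\log t$. At a regular point $\xi$,

$$\theta(t_j(\xi))=\theta(\xi)-\log\rho_j .\tag{6}$$

We first compare the two sides of the minimum of $\theta$.

**Lemma A.1.** *Let $0<x<1/2$ and $0<y<1$.*

*(a) If $\theta(1-y)\le\theta(1+x)$, then $1/y>1/x+2/3$.*

*(b) If $\theta(1-y)\ge\theta(1+x)$, then $1/y<1/x+2/3+x^2$.*

*Proof.* For $\kappa\in\{0,1\}$, put $D=1+\frac23x+\kappa x^3$ and $y_\kappa=x/D$. The function $H_\kappa(x)=\theta(1-y_\kappa)-\theta(1+x)$ vanishes at $0$, and

$$H_\kappa'(x)=\frac{x(1-2\kappa x^3)}{D^2(D-x)}-\frac x{1+x}.$$

For $\kappa=0$, we have $D^2(D-x)=1+x-\frac4{27}x^3<1+x$, so $H_0>0$. For $\kappa=1$, we have

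$$D^2(D-x)>1+x-\tfrac4{27}x^3>(1+x)(1-2x^3),$$

so $H_1<0$. Since $\theta(1-y)$ increases with $y$, we get $y<y_0$ in (a) and $y>y_1$ in (b). □

We now prove the theorem. Write $R_2=P-N$, where

$$P=\sum_{j\ne k}b_j\psi(t_j),\qquad N=-b_k\psi(\xi).$$

We have $P>0$, because $\psi>0$ on $(0,1)$. For $\xi\ge3/2$, we have $N\le0$ and hence $R_2>0$. It remains to consider $\xi=1+x$ with $0<x<1/2$, where $N>0$. Note that

$$-\psi(1+x)=(1/x+1)^3(1-2x),\qquad\psi(1-y)=(1/y-1)^3(1+2y).$$

*Part (a).* Let $j$ be the given index, so that $b_j\ge b_k$, and put $y=1-t_j$. By (6) and Lemma A.1(a), $y<y_0=3x/(3+2x)$. The function $y\mapsto\psi(1-y)$ is decreasing, since its logarithmic derivative is $-\frac3{y(1-y)}+\frac2{1+2y}<0$. Therefore

$$\frac{R_2}{b_k}\ge\frac{(3-x)^3(3+8x)}{27x^3(3+2x)}-\frac{(1+x)^3(1-2x)}{x^3}=\frac{636+424x+108x^2}{27(3+2x)}>5.\tag{7}$$

*Part (b).* For every $j$, including $k$,

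$$\lambda^2\psi(t_j)=\gamma_j^2e^{2t_j}\,\frac{t_j(2t_j-3)}{(t_j-1)^3}.$$

Using $dt_j/d\log\lambda=t_j/(t_j-1)$, we obtain

$$\frac{d\log|\lambda^2\psi(t_j)|}{d\log\lambda}=-A(t_j-1),\qquad A(u)=\frac3{u^2}+\frac2u+\frac{4(1+u)}{1-2u}.$$

Let $j\ne k$ and $y=1-t_j$. Since $\rho_j\le1$, equation (6) and Lemma A.1(b) give $1<1/y<Z:=1/x+2/3+x^2$. The function $3u^2-2u$ increases for $u\ge1$, and $4(1-y)/(1+2y)<4$. Hence

$$A(-y)<3Z^2-2Z+4=\frac3{x^2}+\frac2x+4+6x+2x^2+3x^4 .$$

On the other hand,

$$A(x)=\frac3{x^2}+\frac2x+4+\frac{12x}{1-2x}.$$

Thus $A(x)-A(-y)>6x-2x^2-3x^4>4x$.

The logarithmic derivative of $\lambda^2P$ is a weighted mean of the numbers $-A(t_j-1)$ with $j\ne k$. That of $\lambda^2N$ is $-A(x)$. Since $d\log\lambda/dx=x/(1+x)$, we conclude that

$$\frac d{dx}\log\frac PN\ \ge\ \frac{4x^2}{1+x}\ \ge\ x^2 .\tag{8}$$

So $P/N$ is strictly increasing on $1<\xi<3/2$, which proves (b). □

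## Appendix B Finite precision

Let $L\ge1$ be such that $n$, $a_j^{\pm1}$ and $s_j^{\pm1}$ are all at most $2^L$. Call a quantity *non-negligible* if it is at least $(2^{-L}\delta)^C$ for an absolute constant $C$. The numbers $b_j$ and $\rho_j$ are non-negligible. Let $k$ and $\xi^*$ be as in Lemma 3.3.

**Lemma B.1.** *Let $\xi\in\delta\mathbb Z$ satisfy $|\xi-\xi^*|\ge\delta$, and let $\xi$ lie in $\mathcal O_k$ in case (O), or in $\mathcal I_k$ in case (I). Then $|R(\xi)-1|$ is non-negligible. If $\xi>1$, so are $\xi-1$, $R_1(\xi)$, $|R_2(\xi)|$ and $1-t_j(\xi)$ for $j\ne k$.*

*Proof.* If $\xi<1$, we are in case (I), and $\xi+\delta\le\min(1,\xi^*)$. Then $1-R(\xi)\ge R(\xi+\delta)-R(\xi)\ge b_k\delta^2$.

Now assume $\xi\ge1$. For $\eta>0$, let $K_\eta=[\xi^*+\eta,\infty)$ in case (O), and $K_\eta=[1+\eta,\xi^*-\eta]$ in case (I). If $\xi>1$, then $\xi\in K_\delta$, because $1$ is a grid point.

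*The coordinates.* Suppose that $\xi\in K_\delta$. Then $\xi-\delta\ge1$ and $\theta(\xi-\delta)\ge\log\rho_j$ for $j\ne k$. By (6) and the convexity of $\theta$,

$$\theta(t_j(\xi))\ge\theta(\xi)-\theta(\xi-\delta)\ge\theta(1+\delta)\ge\delta^2/3 .$$

Since $\theta(1-y)\le y^2$ for $0\le y\le1/2$, we get $1-t_j(\xi)\ge\delta/2$.

*The function $R_2$.* Let $\eta=\delta/8$ and $\zeta\in K_\eta$. If $\zeta\ge2$, then $R_2(\zeta)\ge b_k\psi(\zeta)\ge b_k$. If $\zeta<2$, then $t_j\ge\rho_j\zeta e^{-\zeta}\ge\rho_j/4$ and $\psi(t_j)\ge t_j^3$ for $j\ne k$, so $P$ is non-negligible. For $\zeta\ge3/2$, this suffices, as $R_2\ge P$.

For $\zeta<3/2$, the proof of Lemma 3.3 shows that one of the hypotheses of Theorem 3.2 holds. Under hypothesis (a), we use (7). Under hypothesis (b), we integrate (8) between $\xi^*$ and $\zeta$. Both points are below $3/2$; in case (I), this follows from $R_2(\xi^*)<0$. The sign of $R_2(\xi^*)$ gives $\log(P/N)\ge\eta^3/3$ at $\zeta$ in case (O), and $\log(P/N)\le-\eta^3/3$ in case (I). Hence $|R_2|=P\,|1-N/P|$ is non-negligible on $K_{\delta/8}$.

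*The function $R_1$.* Let $\zeta\in K_{\delta/4}$. By (4), $\lambda^2R_1$ increases as we move from $\xi^*$ to $\zeta$, and it is nonnegative at $\xi^*$. The last stretch of length $\delta/8$ lies in $K_{\delta/8}$. On this stretch, the derivative of $\log\lambda$ is between $\delta/9$ and $1$, so $\lambda$ changes by a factor of at most $2$. Integrating the second identity in (4) shows that $R_1(\zeta)$ is non-negligible.

*The function $R$.* The interval between $\xi$ and $\xi^*$ contains a subinterval of $K_{\delta/4}$ of length $\delta/2$, and $R$ is increasing between these two points. Integrating the first identity in (4) shows that $|R(\xi)-1|$ is non-negligible. □

We can now complete the proof of Theorem 4.1. The exponential and the logarithm can be approximated to $\ell$ bits in polynomial time on bounded intervals [6]. By (5) and bisection, we can therefore enclose each $t_j(\xi)$ in a rational interval of width $2^{-\ell}$, in time polynomial in $\ell$ and the lengths of the data and of $\xi$.

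We evaluate $R$, $R_1$ and $R_2$ in interval arithmetic [9], and accept $\xi$ only if the enclosures certify membership. No point outside the set is then accepted. At the points of Lemma B.1, all the denominators that are needed and all the margins are non-negligible. Moreover, all the coordinates are at most $2^L+2$. A precision $\ell=O(L+\log(1/\delta))$ thus certifies these points, and (T) holds.

The lower ends of the enclosures, replaced by $0$ if negative, give rational candidates in step 3. Their feasibility is tested exactly. Finally, $\log G$ is computed to within $\nu/4$ in polynomial time by factoring out the largest exponential. □
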